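\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmv}{\bm{v}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\scrH}{\mathscr{H}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mystep}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Fixed-Size Network Approximation:\\ A Short Proof with Three Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Shen, Yang, and Zhang: networks with width $36d(2d+1)$ and depth $11$, activated by a function $\sigma$ made of a triangular wave and the softsign function, are dense in $C([a,b]^d)$. The proof also lowers the size to width $6d(d+1)$ and depth $3$. The first layer locates the input in $\calO(d)$ shifted grids, the second reads a sample of the target function for each grid, and the third merges these readings in a telescoping sum. Apart from uniform continuity, the only result quoted is the Chinese remainder theorem. In particular, the proof needs no Kolmogorov superposition theorem, no irrational winding, and no sub-network for multiplication. As a consequence, classification functions with rational labels are represented exactly at depth $4$.
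\end{abstract}

\section{Introduction}\label{sec:intro}

In the classical approximation theory of neural networks, a smaller error calls for a larger network. For certain activation functions, however, one architecture serves every continuous target and every accuracy. \citet{SYZ22} established this, with explicit width and depth, for a particularly simple continuous activation function. Their argument is long and rests on the Kolmogorov superposition theorem (KST). In this paper, we write down a network with three hidden layers and verify directly that it has the same property. The verification uses three lemmas, each proved in a few lines.

\subsection{Main Results}

Let $\sigma_1(t)=\dist(t,2\Z)$ be the triangular wave. The elementary universal activation function (EUAF) of \citet{SYZ22} is
\begin{equation*}
\sigma(t)=\begin{cases}\sigma_1(t)&\text{for } t\ge 0,\\ t/(1+|t|)&\text{for } t<0.\end{cases}
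\end{equation*}
An EUAF network with $L$ hidden layers is a function
\begin{equation*}
\calL_L\circ\sigma\circ\calL_{L-1}\circ\cdots\circ\sigma\circ\calL_0:\R^d\to\R,
\end{equation*}
where the maps $\calL_i$ are affine and $\sigma$ acts on each entry. We write $\scrH_d(N,L)$ for the set of such functions with $N$ neurons in every hidden layer, and call $N$ the width and $L$ the depth.

\begin{theorem}\label{thm:main}
Let $m$ be the smallest power of $2$ larger than $3d$. For every $f\in C([a,b]^d)$ and every $\varepsilon>0$, some EUAF network $\phi$ with three hidden layers, of $dm$, $2m$, and $2m+1$ neurons, satisfies
\begin{equation*}
|\phi(\bmx)-f(\bmx)|<\varepsilon\quad\text{for all } \bmx\in[a,b]^d.
\end{equation*}
\end{theorem}

As $3d$ is not a power of $2$, we have $m<6d$, so no layer has more than $6d(d+1)$ neurons. A network can be widened by neurons with zero weights. It can also be deepened without changing its values on the cube, since one neuron passes on any bounded quantity:
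\begin{equation}\label{eq:identity}
u=2B\,\sigma\big(\tfrac{u+B}{2B}\big)-B\quad\text{for } B>0 \text{ and } |u|\le B.
\end{equation}
This gives the next corollary. Its case $N=36d(2d+1)$, $L=11$ is the main theorem of \citet[Theorem~1]{SYZ22}.

\begin{corollary}\label{cor:main}
If $N\ge 6d(d+1)$ and $L\ge3$, then $\scrH_d(N,L)$ is dense in $C([a,b]^d)$ in the maximum norm.
\end{corollary}

\begin{remark*}
\citet{SYZ22} also note that at most $5437(d+1)(2d+1)$ parameters of their network are nonzero. This is recovered too. With a fourth hidden layer, fewer than $360d^2$ nonzero parameters suffice; see the end of Section~\ref{sec:proof:main}.
\end{remark*}

Their second main result concerns classification functions. Their rounding argument, applied to Theorem~\ref{thm:main}, lowers its depth from $12$ to $4$.

\begin{theorem}\label{thm:class}
Let $E_1,\dots,E_J\subseteq\R^d$ be pairwise disjoint compact sets and let $c_1,\dots,c_J$ be rational numbers. Then some $\phi\in\scrH_d\big(6d(d+1),4\big)$ equals $c_j$ on $E_j$ for every $j$.
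\end{theorem}

\subsection{Related Work}

\citet{MP99} obtained fixed-size universal networks from KST \citep{Kol57} and an activation function that stores a dense sequence of functions. \citet{Yar21} showed that elementary activation functions suffice. For continuous ones, his proof and that of \citet{SYZ22} follow the same plan. KST reduces the problem to one variable, a staircase maps small intervals to integers, and a dense winding on a torus fits the values at these integers. Four shifted approximants are then multiplied by a partition of unity. \citet{MMY24} reduced the number of distinct parameters to $\calO(d)$ by combining a variant of KST with the univariate theorem of \citet{SYZ22}. \citet{LYZ26} treated EUAF networks in Sobolev norms without superposition, at a width exponential in $d$.

Short direct proofs are known when discontinuous activation functions are allowed. The floor function gives the index of the grid cell containing the input, and only a finite table remains to be stored \citep{SYZ21,Yar21,CWW26}. Closest to this paper is the work of \citet{FLWW26}, who store the table by the Chinese remainder theorem with the moduli of the $\beta$-function of \citet{God31}. Their networks use floor, ReLU, squared ReLU, and reciprocal activations. Lemma~\ref{lem:fit} below is the same encoding, and we claim no novelty for it. \citet{LSYZ26} obtained small fixed-size networks for a continuous relative of EUAF, with the error measured in $L^p$ for $p<\infty$. These results do not give Corollary~\ref{cor:main}, because they do not have to control the thin region where a continuous staircase passes from one step to the next.

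Shifting the grid is the usual way to handle that region. The observation that $\calO(d)$ shifts along the diagonal are enough goes back to the proof of KST. For ReLU networks, approximants on several grids have been merged by medians \citep{LSYZ21,Sie23,Nag26}. In particular, \citet{Nag26} takes the median of $2d+1$ diagonal shifts, using a depth of order $\log d$. Here the merging takes one layer (Lemma~\ref{lem:merge}), and so does the staircase (Lemma~\ref{lem:stair}). We are not aware of an earlier use of these two devices. Table~\ref{tab:compare} shows what is replaced. Substituting the encoding of \citet{FLWW26} into the earlier proof would change only its second row.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
task & \citet{SYZ22} & this paper\\
\midrule
handling $d$ variables & KST and a univariate theorem & the inequality $3d<m$\\
fitting values & transcendence of $\pi$, dense winding & Chinese remainder theorem\\
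merging the shifts & partition of unity, networks for $x^2$ and $xy$ & one telescoping sum\\
\midrule
width and depth & $36d(2d+1)$ and $11$ & $6d(d+1)$ and $3$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

Section~\ref{sec:ideas} fixes the notation and states the three lemmas. Section~\ref{sec:proofs} derives Theorems~\ref{thm:main} and~\ref{thm:class} from them, and Section~\ref{sec:lemmas} proves them. Section~\ref{sec:conclusion} contains closing comments.

\section{Notations and Proof Ideas}\label{sec:ideas}

\subsection{Notations}

\begin{itemize}
\item We write $\N=\{0,1,2,\dots\}$ and $\N^+=\N\setminus\{0\}$. Throughout, $d\in\N^+$ and $a<b$.
\item The modulus of continuity of $f$ is $\omega_f(h)=\sup\{|f(\bmx)-f(\bmx')|:\|\bmx-\bmx'\|_\infty\le h\}$.
\item For $m\in\N^+$, the \textbf{staircase} $Q_m:\R\to\R$ equals $\lfloor t/m\rfloor$ at each integer $t$ and is affine on each interval $[i,i+1]$, $i\in\Z$. Its \textbf{ramps} are the open intervals $(im-1,im)$, $i\in\Z$. Thus $Q_m$ is nondecreasing, rises by $1$ across each ramp, and equals $\lfloor t/m\rfloor$ at every real $t$ outside the ramps.
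\end{itemize}

\subsection{Key Ideas of Proving Theorem~\ref{thm:main}}

There is one lemma for each hidden layer. \citet{Yar21} and \citet{SYZ22} use, up to scaling and shifting, the staircase $Q_2(t)=(t-\sigma_1(t))/2$, whose ramps fill half of the line. Adding waves with doubled periods makes the ramps sparse enough for one shift to avoid them in all $d$ coordinates. This is why no reduction to one variable is needed.

\begin{lemma}\label{lem:stair}
Let $m\ge2$ be a power of $2$. For every $s\in\Z$, the function $t\mapsto Q_m(t+s)$ is a linear combination of $1$, $t$, and the $m-1$ waves
\begin{equation}\label{eq:waves}
\sigma_1\big(\tfrac{t+r}{\ell}\big),\qquad \ell=1,2,4,\dots,m/2,\quad r=0,1,\dots,\ell-1.
\end{equation}
\end{lemma}

Away from the ramps, the staircases give the index $k$ of the grid cell containing the input. The softsign branch of $\sigma$ turns $k$ into $1/(1+Mk)$, whose denominator is G\"odel's modulus. One weight can therefore store all the samples of $f$, modulo the period of $\sigma_1$.

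\begin{lemma}\label{lem:fit}
Let $y_1,\dots,y_n\in\R$ and $M=n!$. There is $A\in\N$ such that
\begin{equation*}
\dist\big(\tfrac{2A}{1+Mk}-y_k,\,2\Z\big)\le \tfrac2M\quad\text{for } k=1,\dots,n.
\end{equation*}
\end{lemma}

Each shift $s$ now yields a reading $z_s$ of the value $y=f(\bmx)$. This reading is meaningless if a coordinate lies on a ramp, and in that case we give it a tiny weight $w_s$. Instead of multiplying readings by weights, we write $y$ as a telescoping sum with step lengths $w_s/m$ and use $z_s$ in place of $y$ in the $s$-th term. A good reading hardly changes its term. A bad reading sits in a term that is small whatever the reading is.

\begin{lemma}\label{lem:merge}
Let $m\in\N^+$, $y\in[1-\frac1m,1]$, and $\eta>0$. For $s=0,\dots,m-1$, let $z_s\in\R$ and $w_s\in[0,1]$ satisfy
\begin{equation*}
\dist(z_s-y,2\Z)\le\eta\qquad\text{or}\qquad w_s\le\eta,
\end{equation*}
and suppose that $w_s=1$ for some $s$. Put $T_s=\frac1m\sum_{0\le i<s}w_i$ for $s=0,\dots,m$. Then the number
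\begin{equation}\label{eq:phi}
1-\frac12\sigma_1(T_m)+\frac12\sum_{s=0}^{m-1}\big[\sigma_1(z_s+T_s)-\sigma_1(z_s+T_{s+1})\big]
\end{equation}
differs from $y$ by at most $m\eta$.
\end{lemma}

\section{Detailed Proofs of Theorems~\ref{thm:main} and~\ref{thm:class}}\label{sec:proofs}

We take the three lemmas for granted here and prove them in Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof:main}

Affine changes of the input and the output can be absorbed into the first and last affine maps of a network. After rescaling $\varepsilon$, we may therefore assume that $[a,b]=[0,1]$ and that $f$ takes its values in $[1-\frac1m,1]$. For $K\in\N^+$, set
\begin{equation*}
n=(K+1)^d,\qquad M=n!,\qquad \eta=\omega_f(1/K)+2/M.
\end{equation*}
By uniform continuity, we can fix $K$ so large that $m\eta<\varepsilon$.

\mystep{1}{Locate the input in $m$ shifted grids.}

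The map $\kappa(\bmv)=1+\sum_{j=1}^d(K+1)^{j-1}v_j$ is a bijection from $\{0,\dots,K\}^d$ to $\{1,\dots,n\}$. For $\bmx\in[0,1]^d$ and $s\in\Z$, define
\begin{equation*}
k_s=1+\sum_{j=1}^d(K+1)^{j-1}Q_m(mKx_j+s)\qquad\text{and}\qquad D_s=k_{s+1}-k_{s-1}.
\end{equation*}
From now on, $s\in\{0,\dots,m-1\}$, so that $k_s\ge1$. With $t=mKx_j+s$, the $j$-th coordinate contributes $(K+1)^{j-1}[Q_m(t+1)-Q_m(t-1)]\ge0$ to $D_s$. In particular, $D_s\ge0$. Two facts hold for every $\bmx$.

\begin{itemize}
\item[(i)] \emph{If $D_s<1$, then $k_s=\kappa(\bmv)$ for some $\bmv\in\{0,\dots,K\}^d$ with $\|\bmx-\bmv/K\|_\infty\le1/K$.}

If some $t=mKx_j+s$ lay on a ramp, then $[t-1,t+1]$ would contain that ramp, giving $D_s\ge1$. Hence $Q_m(mKx_j+s)=\lfloor Kx_j+s/m\rfloor$ for every $j$, and we take this integer as $v_j$.

\item[(ii)] \emph{$D_s=0$ for some $s$.}

The $j$-th coordinate contributes to $D_s$ only if $[t-1,t+1]$ meets a ramp, that is, only if $mKx_j+s\in(-2,1)+m\Z$. This happens for at most three of the $m$ values of $s$. Since $3d<m$, some $s$ receives no contribution from any coordinate.
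\end{itemize}

\mystep{2}{Define $\phi$ and bound the error.}

Let $A$ be given by Lemma~\ref{lem:fit} for the samples $y_{\kappa(\bmv)}=f(\bmv/K)$. Define $\phi(\bmx)$ to be the number~\eqref{eq:phi} with
\begin{equation*}
z_s=\frac{2A}{1+Mk_s}\ge0\qquad\text{and}\qquad w_s=\frac1{1+MD_s}\in(0,1].
\end{equation*}
If $D_s<1$, then (i) gives $\dist(z_s-f(\bmx),2\Z)\le 2/M+\omega_f(1/K)=\eta$. If $D_s\ge1$, then $w_s\le1/M\le\eta$. By (ii), some $w_s$ equals $1$. Lemma~\ref{lem:merge} with $y=f(\bmx)$ now yields
\begin{equation*}
|\phi(\bmx)-f(\bmx)|\le m\eta<\varepsilon\quad\text{for all }\bmx\in[0,1]^d.
\end{equation*}

\mystep{3}{Read off the network.}

For $u\ge0$, we have $\sigma(u)=\sigma_1(u)$ and $1+\sigma(-u)=1/(1+u)$. Thus the following layers compute $\phi$ on $[0,1]^d$.
\begin{itemize}
\item The first has the $dm$ neurons $\sigma(x_j)=x_j$ and $\sigma\big((mKx_j+r)/\ell\big)$, with $\ell$ and $r$ as in~\eqref{eq:waves}. By Lemma~\ref{lem:stair}, every $k_s$ and $D_s$ is an affine function of their outputs.
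\item The second has the $2m$ neurons $\sigma(-Mk_s)$ and $\sigma(-MD_s)$. All $z_s$ and $w_s$, and hence $T_0,\dots,T_m$, are affine functions of their outputs.
\item The third has the $2m+1$ neurons $\sigma(z_s+T_s)$, $\sigma(z_s+T_{s+1})$, and $\sigma(T_m)$. Their arguments are nonnegative, so~\eqref{eq:phi} is an affine function of their outputs.
\end{itemize}
This proves Theorem~\ref{thm:main}.\qed

\begin{remark*}
To obtain the parameter count stated in Section~\ref{sec:intro}, note that $k_s$ and $D_s$ are affine functions of the $m$ bounded sums
\begin{equation*}
\sum_{j=1}^d(K+1)^{j-1}x_j\qquad\text{and}\qquad\sum_{j=1}^d(K+1)^{j-1}\sigma\big(\tfrac{mKx_j+r}{\ell}\big).
\end{equation*}
After the first layer, insert a layer that holds these sums by means of~\eqref{eq:identity}. Since $m\ge4$ and $3d<m<6d$, the number of nonzero parameters is then at most
\begin{equation*}
2dm+m(d+1)+2m(m+1)+(2m+1)^2+(2m+2)\le10m^2<360d^2.
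\end{equation*}
Each further layer added by~\eqref{eq:identity} costs two more.
\end{remark*}

\subsection{Proof of Theorem~\ref{thm:class}}

Choose a cube containing all the sets $E_j$, and choose $p,q\in\N^+$ such that $n_j=pc_j+q\in\N$ for all $j$. By the Tietze extension theorem, some continuous function on the cube equals $2n_j+\frac12$ on each $E_j$. Let $\phi_0$ approximate it within $\frac12$, as in Theorem~\ref{thm:main}. On $E_j$ we have $\phi_0\in[2n_j,2n_j+1]$, and so $\phi_0-\sigma(\phi_0)=2n_j$. Hence
\begin{equation*}
\phi=\frac{\phi_0-\sigma(\phi_0)-2q}{2p}
\end{equation*}
equals $c_j$ on $E_j$. By~\eqref{eq:identity}, computing $\phi$ on the cube takes one more layer, with two neurons.\qed

\section{Proofs of Lemmas~\ref{lem:stair}, \ref{lem:fit}, and~\ref{lem:merge}}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:stair}}

Let $V$ be the span of $1$, $t$, and the waves~\eqref{eq:waves}. Since $\sigma_1(u\pm1)=1-\sigma_1(u)$, the space $V$ is invariant under integer translations. It therefore suffices to show that $Q_m\in V$. This follows from $Q_1(t)=t$ by applying, for $\ell=1,2,4,\dots,m/2$ in turn, the identity
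\begin{equation*}
4Q_{2\ell}(t)=2Q_\ell(t)-1+\ell\Big[\sigma_1\big(\tfrac{t+1}{\ell}\big)-\sigma_1\big(\tfrac t\ell\big)\Big].
\end{equation*}
Both sides are affine between consecutive integers, so we need only check it for $t\in\Z$. Put $p=\lfloor t/\ell\rfloor$. The points $t/\ell$ and $(t+1)/\ell$ lie in $[p,p+1]$, where $\sigma_1$ has slope $(-1)^p$. The identity thus reads $4\lfloor p/2\rfloor=2p-1+(-1)^p$, which holds for both parities of $p$.\qed

\subsection{Proof of Lemma~\ref{lem:fit}}

The integers $q_k=1+Mk$, $1\le k\le n$, are pairwise coprime. Indeed, a prime dividing $q_k$ and $q_{k'}$ with $k<k'$ divides $(k'-k)M$. As $k'-k$ divides $M=n!$, this prime divides $M$, which contradicts $q_k\equiv1\pmod M$.

The Chinese remainder theorem states that any residues modulo pairwise coprime positive integers are attained by a single $A\in\N$. Take $A\equiv\lfloor q_ky_k/2\rfloor\pmod{q_k}$ for all $k$. Then $2A/q_k$ differs by an even integer from $2\lfloor q_ky_k/2\rfloor/q_k$, which is within $2/q_k\le2/M$ of $y_k$.\qed

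\subsection{Proof of Lemma~\ref{lem:merge}}

We have $T_0=0$ and $T_m\in[\frac1m,1]$, so $y\in[0,1]$ and $y+T_m\in[1,2]$. If every $z_s$ is replaced by $y$, the sum telescopes and~\eqref{eq:phi} becomes
\begin{equation*}
1-\tfrac12T_m+\tfrac12\big[\sigma_1(y)-\sigma_1(y+T_m)\big]=1-\tfrac12T_m+\tfrac12\big[y-(2-y-T_m)\big]=y.
\end{equation*}
It remains to see that the replacement changes each of the $m$ brackets in~\eqref{eq:phi} by at most $2\eta$. If $\dist(z_s-y,2\Z)\le\eta$, this holds because $\sigma_1$ is $2$-periodic and $1$-Lipschitz. If $w_s\le\eta$, it holds because the bracket has absolute value at most $T_{s+1}-T_s\le\eta$, both before and after the replacement.\qed

\section{Conclusion}\label{sec:conclusion}

This paper has derived the fixed-size approximation theorem for EUAF networks from a staircase identity, the Chinese remainder theorem, and a telescoping sum. The resulting network has width $6d(d+1)$ and depth $3$. Once $f$ is normalized and $K$ is chosen, the network depends on $f$ only through the integer $A$, which is computed from $n=(K+1)^d$ samples. One can take $A<(1+n\cdot n!)^n$, so $A$ has $\calO(n^2\log n)$ bits. We have not tried to optimize this number; sharp bounds for other activation functions are given by \citet{CWW26} and \citet{LSYZ26}. For $d\ge2$, one hidden layer of fixed width is not enough \citep[see][Section~3.2]{CWW26}. We do not know whether two hidden layers are enough for EUAF.

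\end{document}
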